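# One Recursion Suffices for the Sparse-Reward Discrepancy Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In model-based offline reinforcement learning, a policy is evaluated under learned dynamics and deployed under the true ones. The gap between its two values is the *discrepancy*. Wang bounded the discrepancy in terms of the model error, the spectral expansion of the dynamics, and the 2-norm of the reward. That proof compares the two Markov chains at every time step and sums the estimates with a fractional binomial series. In this work, we prove the same theorem by applying the triangle inequality to one recursion in two ways and multiplying the results. The assumptions are unchanged and the resulting bound is stronger. With a separate short argument we also find the exact worst case, which answers Wang's question about strengthening the theorem.

## 1 Introduction

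**Discrepancy in Offline Reinforcement Learning** An offline agent cannot try out a policy in the environment, so it often fits a model to its data and evaluates the policy there. The simulation lemma [KS02] bounds the resulting error. If rewards are bounded by $R_{\max}$, the discount factor is $\gamma$, and each transition is learned to within total variation distance $\alpha$, the discrepancy is at most $2\gamma\alpha R_{\max}/(1-\gamma)^2$. For $\gamma$ near $1$, this is useful only when the model is very accurate.

**Improving on the Simulation Lemma** Two refinements are relevant here.

- In [LP24], Lobel and Parr keep the usual assumptions and find the optimal bound under them.
- In [Wan20], Wang adds a spectral expansion assumption and measures the reward in the 2-norm. The bound is then strongest for sparse rewards and rapidly mixing dynamics.

Our subject is the main theorem of [Wan20]. Its proof estimates the error at each time $t$ and then sums over $t$. We sum first. The discounted sums satisfy a linear recursion, and the whole theorem can be read off from it.

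This paper provides:

- A short, self-contained proof of Theorem 5.2 and Corollary 5.5.1 of [Wan20]. The entire argument is Lemma 4.1, Theorem 5.1 and Corollary 5.1.1 below.
- The optimal bound under the same assumptions, attained by a two-state MDP with one rewarding state (Section 6). The main proof does not depend on it.

## 2 Preliminaries

We use the setting of [Wan20]. The state and action spaces are finite, the discount factor is $\gamma\in[0,1)$, and a policy $\pi$ is fixed. The true dynamics $p$ and the learned dynamics $\hat p$ define the column-stochastic *state-action transition matrices*

$$W_{(s',a'),(s,a)}=\pi(a'|s')\,p(s'|s,a),\qquad W'_{(s',a'),(s,a)}=\pi(a'|s')\,\hat p(s'|s,a).$$

Let $x$ be the initial state-action distribution and $r$ the reward vector. The true value of the policy is $\eta[\pi]=\sum_{t\ge0}\gamma^t r^\top W^tx$, and the learned value $\hat\eta[\pi]$ is the same sum with $W'$. Thus

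$$\eta[\pi]-\hat\eta[\pi]=r^\top d,\qquad\text{where}\qquad d=\sum_{t=0}^\infty\gamma^tW^tx-\sum_{t=0}^\infty\gamma^tW'^tx .$$

Wang's assumptions, which are in force throughout, are the following.

- **Accuracy.** For all $(s,a)$, we have $D_{TV}(\hat p(\cdot|s,a),p(\cdot|s,a))\le\alpha$. Equivalently, every column of $W-W'$ has 1-norm at most $2\alpha$.
- **Expansion.** The matrices $W,W'$ are symmetric and have a common stationary distribution $\pi_0$. The larger of their 2-norms on $\pi_0^\perp$ is $\omega\le1$.

We write $v=v^\parallel+v^\perp$ for the decomposition of a vector into components parallel and orthogonal to $\pi_0$.

## 3 Prior Work

We begin with the statement to be proved.

**Theorem 3.1** ([Wan20, Theorem 5.2 and Corollary 5.5.1])**.** *Under the assumptions of Section 2,*

$$\|d\|_2\le\frac{2\sqrt{\alpha\|x^\perp\|_2}}{(1-\gamma\sqrt\omega)^{3/2}}\qquad\text{and}\qquad\eta[\pi]-\hat\eta[\pi]\le\frac{2\gamma\sqrt{\alpha\|x^\perp\|_2}\,\|r^\perp\|_2}{(1-\gamma\sqrt\omega)^{3/2}}.$$

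The original proof is the only earlier one we know. After discarding $x^\parallel$, it takes four steps.

1. It splits $W$ and $W'$ into a common part and error parts, and expands their powers to show $\|W^t-W'^t\|_1\le2(1-(1-\alpha)^t)$.
2. For each $t$, it combines this with a mixing estimate through a geometric mean.
3. It proves $\sqrt t\le\binom{t+1/2}{1/2}$ by comparing two products.
4. It sums over $t$ with the binomial series for $(1-z)^{-3/2}$.

We keep two of its ideas: the vector decomposition, which Wang credits to Salil Vadhan, and the geometric mean, which we take only once. Steps 1, 3 and 4 disappear.

Our other ingredient, subtracting two fixed-point equations, is standard. It gives the usual proof of the simulation lemma in the $\infty$-norm; see [LP24, Appendix A], which follows notes of Jiang. Perturbation identities of this kind for Markov chains go back at least to Schweitzer [Sch68]. Negrea and Rosenthal [NR17, Proposition 5] use the same subtraction in $L_2$, with a spectral gap, to compare stationary distributions. What we add is the observation that this step replaces all of the time-by-time analysis behind Theorem 3.1. None of the cited results is assumed below.

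## 4 A spectral formulation of model accuracy

Accuracy is stated in the 1-norm and expansion in the 2-norm. For symmetric matrices, the textbook bound of an eigenvalue by an operator norm lets us work in the 2-norm alone.

**Lemma 4.1.** $\|W-W'\|_2\le2\alpha$.

*Proof.* Since $W-W'$ is symmetric, it has an eigenvector $v$ whose eigenvalue $\lambda$ satisfies $|\lambda|=\|W-W'\|_2$. Its columns have 1-norm at most $2\alpha$, so $|\lambda|\,\|v\|_1=\|(W-W')v\|_1\le2\alpha\|v\|_1$. □

## 5 Analysis with One Recursion

### 5.1 Motivation

There are two reasons for $d$ to be small. Both chains forget their starting point, which gives a bound with one factor of $1/(1-\gamma\omega)$. The chains are also close to each other, which gives a bound proportional to $\alpha$ with two such factors. The geometric mean of these bounds has the $\sqrt\alpha$ and the exponent $3/2$ of Theorem 3.1.

### 5.2 Analysis

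**Theorem 5.1.** *Under the assumptions of Section 2,*

$$\|d\|_2\le\frac{2\gamma\sqrt{\alpha\omega}\,\|x^\perp\|_2}{(1-\gamma\omega)^{3/2}}.$$

*Proof.* Put $c=\|x^\perp\|_2$ and $g=1-\gamma\omega>0$. Both matrices fix $x^\parallel$, so $d=u-u'$, where

$$u=\sum_{t=0}^\infty\gamma^tW^tx^\perp,\qquad u'=\sum_{t=0}^\infty\gamma^tW'^tx^\perp .$$

A symmetric matrix that fixes $\pi_0$ preserves $\pi_0^\perp$. Hence $u,u',d\in\pi_0^\perp$, and $\|u\|_2,\|u'\|_2\le\sum_t(\gamma\omega)^tc=c/g$.

Subtracting $u'=x^\perp+\gamma W'u'$ from $u=x^\perp+\gamma Wu$ gives

$$d\;=\;\gamma Wu-\gamma W'u'\;=\;\gamma Wd+\gamma(W-W')u'. \tag{1}$$

Apply the triangle inequality to each of the two expressions, using Lemma 4.1 in the second:

$$\|d\|_2\le\frac{2\gamma\omega c}{g},\qquad\qquad\|d\|_2\le\gamma\omega\|d\|_2+\frac{2\gamma\alpha c}{g}. \tag{2}$$

The second inequality rearranges to $\|d\|_2\le2\gamma\alpha c/g^2$. Multiplying it by the first gives $\|d\|_2^2\le4\gamma^2\alpha\omega c^2/g^3$. □

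Wang's bounds follow by weakening this one.

**Corollary 5.1.1.** *Theorem 3.1 holds.*

*Proof.* We have $\|x^\perp\|_2\le\|x\|_2\le\|x\|_1=1$ and $\omega\le\sqrt\omega\le1$, so Theorem 5.1 gives

$$\|d\|_2\le\frac{2\gamma\sqrt{\alpha\|x^\perp\|_2}}{(1-\gamma\sqrt\omega)^{3/2}}.$$

The first claim follows since $\gamma<1$. The second follows since $d\in\pi_0^\perp$, and so $|r^\top d|\le\|r^\perp\|_2\|d\|_2$. □

The first inequality in (2) is [Wan20, Theorem 5.1], so the argument also recovers that paper's other spectral bound.

## 6 Sharpness: The Exact Worst Case

### 6.1 An optimal bound

Section 9 of [Wan20] asks how the main theorem can be strengthened. Theorem 5.1 gives one improvement, and the positive semidefinite order $\preceq$ gives the best possible one. The result is a spectral counterpart of the tight simulation lemma of [LP24]. The matrix estimate in its proof is a special case of an inequality of Kittaneh and Kosaki [KK87] for operator monotone functions. We prove that case directly.

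**Theorem 6.1.** *Under the assumptions of Section 2, with $\beta=\min(\alpha,\omega)$,*

$$\|d\|_2\le\left(\frac1{1-\gamma\omega}-\frac1{1-\gamma\omega+2\gamma\beta}\right)\|x^\perp\|_2 .$$

*Proof.* Put $g=1-\gamma\omega$ and $\delta=2\gamma\beta$. Let $A$ and $B$ be the restrictions of $I-\gamma W$ and $I-\gamma W'$ to $\pi_0^\perp$. Then $A,B\succeq gI$ and $d=(A^{-1}-B^{-1})x^\perp$. Lemma 4.1 gives $\|A-B\|_2\le2\gamma\alpha$, and the triangle inequality gives $\|A-B\|_2\le2\gamma\omega$. Therefore

$$B\preceq A+\delta I\preceq\frac{g+\delta}{g}A .$$

So the eigenvalues of $A^{-1/2}BA^{-1/2}$ lie in $(0,(g+\delta)/g]$. Inverting this matrix shows that $B^{-1}\succeq\frac g{g+\delta}A^{-1}$, and hence

$$A^{-1}-B^{-1}\preceq\frac\delta{g+\delta}A^{-1}\preceq\left(\frac1g-\frac1{g+\delta}\right)I .$$

The same holds with $A$ and $B$ exchanged, so $\|A^{-1}-B^{-1}\|_2\le\frac1g-\frac1{g+\delta}$. □

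### 6.2 A sparse reward example attaining it

Take two states and one action, and for $|\lambda|\le1$ let

$$W_\lambda=\frac12\begin{bmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{bmatrix}.$$

This matrix fixes $\pi_0=(1/2,1/2)^\top$ and acts on $\pi_0^\perp$ as multiplication by $\lambda$. Given $\alpha,\omega\in[0,1]$, set $W=W_\omega$ and $W'=W_{\omega-2\beta}$. Corresponding columns are at total variation distance $\beta\le\alpha$, and $|\omega-2\beta|\le\omega$, so the assumptions hold. Summing two geometric series gives

$$d=\left(\frac1{1-\gamma\omega}-\frac1{1-\gamma(\omega-2\beta)}\right)x^\perp .$$

Thus Theorem 6.1 is attained for every $\alpha$, $\omega$ and $\gamma$. If $x=r=(1,0)^\top$, then also $\eta[\pi]-\hat\eta[\pi]=\|r^\perp\|_2\|d\|_2$, so the resulting discrepancy bound is attained with a single rewarding state.

## 7 Conclusion

The sparse-reward discrepancy bound follows from an eigenvalue estimate, a geometric series, and two readings of Equation (1). The proof also explains the exponent $3/2$: it is the average of the exponent $1$ from mixing and the exponent $2$ from model accuracy.

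## 8 Future Work and Questions

Symmetry is a hypothesis of Theorem 3.1, but it is a restrictive one for an MDP. The original proof needs it only for the vector decomposition, while we also use it in Lemma 4.1 and Theorem 6.1. This leaves two questions.

1. What is the exact worst case when $W$ and $W'$ are doubly stochastic but not symmetric?
2. What is it when the two chains are reversible with different stationary distributions?

## References

[KK87] Fuad Kittaneh and Hideki Kosaki. Inequalities for the Schatten $p$-norm V. *Publications of the Research Institute for Mathematical Sciences*, 23:433–443, 1987.

[KS02] Michael Kearns and Satinder Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49(2-3):209–232, 2002.

[LP24] Sam Lobel and Ronald Parr. An optimal tightness bound for the simulation lemma. *arXiv preprint arXiv:2406.16249*, 2024.

[NR17] Jeffrey Negrea and Jeffrey S. Rosenthal. Error bounds for approximations of geometrically ergodic Markov chains. *arXiv preprint arXiv:1702.07441*, version of May 2017.

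[Sch68] Paul J. Schweitzer. Perturbation theory and finite Markov chains. *Journal of Applied Probability*, 5(2):401–413, 1968.

[Wan20] Franklyn H. Wang. Sparser rewards may lead to improved reinforcement learning. Manuscript, Fall 2020.
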